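# A Short Proof of the Dual Principle of Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Messner, Pavoni and Sleet (2011) showed that the sequential and recursive duals of a feasible, additively separable, two period problem have the same value and the same solutions. This note obtains both conclusions from one chain of three inequalities. The proof uses no convexity, boundedness, attainment or saddle point assumption, and it cites no other result. Short proofs of their main consequences follow. When the Lagrangian has a saddle point, the recursive dual gives the primal value and every primal solution, and optimal primal and dual states are related as subgradients. The value and solution statements extend, again given a saddle point, to a non-additive class containing their moral hazard model. With a strictly concave objective, concave constraints, Slater's condition and a primal solution, the additive recursion generates that solution alone.

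## 1 Introduction

A dynamic problem with intertemporal constraints can often be solved recursively by using summaries of Lagrange multipliers as states. Messner, Pavoni and Sleet (2011), henceforth MPS, justify this by applying dynamic programming to the dual problem. Their central theorem is a dual principle of optimality for two period additive problems with a non-empty constraint set. It says that the recursive and sequential duals have equal values (their Proposition 7) and equal solution sets (their Proposition 8).

MPS prove the equality of values and the two inclusions between solution sets by three separate calculations. The results below are in two groups.

1. *The dual principle of optimality.* One chain of inequalities links the recursive value, the dual function and the Lagrangian. Minimizing along the chain gives the equality of values. The sequential and recursive optimality conditions both say that the chain holds with equality throughout, so the solution sets coincide. This is Proposition 2, which has the full strength of the MPS theorem.

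2. *Links to the primal problem.* Given a saddle point, Propositions 3, 5 and 6 recover the MPS results on necessity, subgradients and moral hazard. Proposition 4 recovers their sufficiency result when the objective is strictly concave, the constraints are concave, Slater's condition holds and a solution exists.

Section 2 records standard facts about saddle points, which the main proof does not use. Section 3 contains the main proof and its consequences. Section 4 treats the non-additive case, and Section 5 compares proofs.

**Literature.** Multipliers as states were developed by Marcet and Marimon (2019), in work circulated from 1994. The model and the results reproved here are due to MPS. Pavoni, Sleet and Messner (2018) develop the dual recursion for infinite horizons, and Shen, Kübler and Zhou (2026) relate it to lotteries in non-convex problems. This note does not reprove those infinite horizon results.

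The ingredients of the proof are known. That separability decouples the optimizations is Remark 2 of MPS. Maximizing out current actions, so that a minimization over multipliers remains, is also central to Pavoni, Sleet and Messner (2018). Recognizing optimality as equality in a chain of bounds is the usual verification idea of dynamic programming; Pennanen and Perkkiö (2016, Theorem 13) use it for a dual recursion in convex stochastic optimization. The contribution here is to arrange these ingredients so that one chain settles values, multipliers and actions together.

## 2 Background Theory

Let $f:A\to\mathbb R$ and $g:A\to\mathbb R^k$. The primal problem is

$$V^*=\sup\{f(a): a\in A,\ g(a)\ge 0\},$$

with solution set $A^*$. For $\lambda\in\Lambda=\mathbb R^k_+$ define

$$\mathscr L(a,\lambda)=f(a)+\lambda\cdot g(a),\qquad D(\lambda)=\sup_{A}\mathscr L(\cdot,\lambda),\qquad W^*=\inf_\Lambda D .$$

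Let $\Lambda_{IS}$ be the set of minimizers of $D$, and $A_{IS}(\lambda)$ the set of maximizers of $\mathscr L(\cdot,\lambda)$. A pair $(\lambda,a)$ *solves the sequential dual* if $\lambda\in\Lambda_{IS}$ and $a\in A_{IS}(\lambda)$, that is, if

$$W^*=D(\lambda)=\mathscr L(a,\lambda).\tag{1}$$

A *saddle point* of $K:U\times\Theta\to[-\infty,\infty]$ is a pair $(u^*,\theta^*)$ such that $K(u,\theta^*)\le K(u^*,\theta^*)\le K(u^*,\theta)$ for all $u$ and $\theta$. The following facts are classical (see Rockafellar, 1970).

**Proposition 1.**

*(i) If $(u^*,\theta^*)$ is a saddle point of $K$, then $K(u^*,\theta^*)=\sup_U K(\cdot,\theta^*)=\inf_\Theta\sup_U K$.*

*(ii) If $(a^*,\lambda^*)$ is a saddle point of $\mathscr L$, then $a^*\in A^*$, $\lambda^*\cdot g(a^*)=0$ and $V^*=W^*$. In that case every pair in $A^*\times\Lambda_{IS}$ is a saddle point.*

*Proof.* See Appendix. □

## 3 The Recursive Dual in Additive Settings

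### 3.1 The Additive Model

Let $A=A_1\times A_2$ and

$$f(a)=f_1(a_1)+f_2(a_2),\qquad g(a)=\begin{bmatrix} g_1(a_1)+c_1\,m(a_2)\\ c_2\,l(a_1)+g_2(a_2)\end{bmatrix}.$$

Here $f_t:A_t\to\mathbb R$, $g_t:A_t\to\mathbb R^{k_t}$, $m:A_2\to\mathbb R^{r_1}$ and $l:A_1\to\mathbb R^{r_2}$ are arbitrary functions, and $c_t$ is a $k_t\times r_t$ matrix. As in MPS, assume throughout Section 3 that some $\bar a\in A$ is feasible: $g(\bar a)\ge0$.

Multipliers are row vectors $\lambda_t\in\Lambda_t=\mathbb R^{k_t}_+$. The dual states are $\mu=\lambda_1c_1$ and $\phi=\lambda_2c_2$, with ranges $M$ and $F$. The period payoffs are

$$h_1(a_1;\lambda_1,\phi)=f_1(a_1)+\lambda_1\cdot g_1(a_1)+\phi\cdot l(a_1),$$

$$h_2(a_2;\lambda_2,\mu)=f_2(a_2)+\lambda_2\cdot g_2(a_2)+\mu\cdot m(a_2).$$

The recursive dual problem is

$$W_2(\mu,\phi)=\inf_{\lambda_2\in\Lambda_2:\ \lambda_2c_2=\phi}\ \sup_{a_2\in A_2}h_2(a_2;\lambda_2,\mu),$$

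$$W_1=\inf_{(\lambda_1,\phi)\in\Lambda_1\times F}\ \sup_{a_1\in A_1}\big[h_1(a_1;\lambda_1,\phi)+W_2(\lambda_1c_1,\phi)\big].$$

Its policy sets are those of MPS:

- $(\lambda_1,\mu,\phi,a_1)\in\hat\Gamma_1$ if $\mu=\lambda_1c_1$ and $a_1$ maximizes $h_1(\cdot;\lambda_1,\phi)+W_2(\mu,\phi)$, with maximum $W_1$.
- $(\lambda_2,a_2)\in\hat\Gamma_2(\mu,\phi)$ if $\phi=\lambda_2c_2$ and $a_2$ maximizes $h_2(\cdot;\lambda_2,\mu)$, with maximum $W_2(\mu,\phi)$.

A pair $(\lambda,a)\in\Lambda\times A$ *solves the recursive dual* if both memberships hold for some $(\mu,\phi)$. The definitions then force $(\mu,\phi)=(\lambda_1c_1,\lambda_2c_2)$.

### 3.2 The Dual Principle of Optimality

**Proposition 2** (MPS, Propositions 7 and 8). *In the feasible additive model:*

*(i) $W_1=W^*$.*

*(ii) A pair $(\lambda,a)$ solves the sequential dual if and only if it solves the recursive dual.*

*Proof.* If $\lambda_2c_2=\phi$, feasibility of $\bar a$ gives $\lambda_2\cdot g_2(\bar a_2)\ge-\phi\cdot l(\bar a_1)$. Hence

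$$W_2(\mu,\phi)\ \ge\ f_2(\bar a_2)+\mu\cdot m(\bar a_2)-\phi\cdot l(\bar a_1)\ >\ -\infty,\tag{2}$$

so every sum below is well defined.

Take any $(\lambda,a)$, set $\mu=\lambda_1c_1$ and $\phi=\lambda_2c_2$, and suppress arguments. Let $H_t=\sup_{A_t}h_t$. Since $\mathscr L=h_1+h_2$ and the two terms involve different actions, $D=H_1+H_2$. The definitions of $W_1$, $W_2$ and $H_t$ therefore give

$$W_1\ \le\ H_1+W_2\ \le\ \underbrace{H_1+H_2}_{D(\lambda)}\ \ge\ \underbrace{h_1+h_2}_{\mathscr L(a,\lambda)}.\tag{3}$$

(i) Fixing $(\lambda_1,\phi)$ fixes $H_1$ and $\mu$. The infimum of the third term of (3) over $\{\lambda_2:\lambda_2c_2=\phi\}$ is thus the second term. The infimum of the second term over $(\lambda_1,\phi)$ is the first. So $W^*=W_1$.

(ii) By (1) and (i), the pair solves the sequential dual exactly when all four terms of (3) are equal. The last term is finite, so equality makes every summand finite. It therefore amounts to

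$$h_1=H_1,\quad H_1+W_2=W_1\qquad\text{and}\qquad h_2=H_2=W_2 .$$

The condition on the right is membership in $\hat\Gamma_2$, and it makes $W_2$ finite. Given that, the conditions on the left are membership in $\hat\Gamma_1$. □

**Remark 1.** The proof covers $W^*=+\infty$, in which case both solution sets are empty. Feasibility is used only in (2), and it cannot simply be dropped. Take $A_1=A_2=\mathbb R$, $f_1(a_1)=a_1$, $g_2=-1$ and all other data zero. Then $W_2=W_1=-\infty$, while $W^*=+\infty$.

### 3.3 Necessity and Sufficiency

**Proposition 3** (Necessity; MPS, Proposition 9). *If $\mathscr L$ has a saddle point, then $W_1=V^*$, and every $a\in A^*$ is the action component of a solution of the recursive dual.*

*Proof.* Let $(a^*,\lambda^*)$ be a saddle point and let $a\in A^*$. By Proposition 1, $V^*=W^*$ and $(a,\lambda^*)$ is also a saddle point, so it satisfies (1). Apply Proposition 2. □

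**Proposition 4** (Sufficiency; MPS, Proposition 10). *Suppose that each $A_t\subset\mathbb R^{n_t}$ is convex, that $f$ and the components of $g$ are concave, that some $\bar a\in A$ satisfies every constraint strictly, and that $A^*\neq\emptyset$. Then $\mathscr L$ has a saddle point and $W_1=V^*$. If $f_1$ and $f_2$ are also strictly concave, then $A^*$ has one element, and it is the only action generated by the recursive dual.*

*Proof.* See Appendix. □

**Remark 2.** Assumption 1 of MPS lists concavity of $g_1,g_2,l,m$, whereas their proof uses concavity of $g$. The former implies the latter when $c_1$ and $c_2$ have non-negative entries, but some such restriction is needed. Take $A_1=A_2=[0,1]$, $f_2=-a_2$, $m=-a_2^2$, $c_1=-1$, $g_1=-1/4$, $g_2=1$ and all other data zero. The listed functions are concave and Slater's condition holds. The problem is to maximize $-a_2$ subject to $a_2^2\ge 1/4$, so $V^*=-1/2$. However,

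$$D(\lambda)=\max\{-\lambda_1/4,\ 3\lambda_1/4-1\}+\lambda_2,$$

so $W^*=-1/4$. Adding idle action coordinates and slack constraints makes this example, and that of Remark 1, meet the dimension conventions of MPS.

### 3.4 Duality Between States

The primal continuation value is

$$V_2(x,y)=\sup\{f_2(a_2): a_2\in A_2,\ m(a_2)=y,\ c_2x+g_2(a_2)\ge0\},$$

with $\sup\emptyset=-\infty$. The computation behind (2) also gives the subgradient relations in Proposition 12(ii) of MPS.

**Proposition 5.** *For all $(x,y)$ and all $(\mu,\phi)\in M\times F$,*

$$V_2(x,y)+\mu\cdot y-\phi\cdot x\ \le\ W_2(\mu,\phi).\tag{4}$$

*If $(a^*,\lambda^*)$ is a saddle point of $\mathscr L$, then (4) is an equality of finite numbers at $x^*=l(a_1^*)$, $y^*=m(a_2^*)$, $\mu^*=\lambda_1^*c_1$, $\phi^*=\lambda_2^*c_2$. Consequently*

$$(-\phi^*,\mu^*)\in\partial(-V_2)(x^*,y^*),\qquad (y^*,-x^*)\in\partial W_2(\mu^*,\phi^*).$$

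*Proof.* See Appendix. □

## 4 Non-Additive Settings: Dynamic Moral Hazard

Suppose now that there is one second period action $a_2^i\in A_2$, and one multiplier $\lambda_2^i\in\Lambda_2$, for each outcome $i=1,\dots,N$. Let the Lagrangian have the form

$$\mathscr L(a,\lambda)=B(a_1,\lambda_1)+\sum_{i=1}^N\pi_i(a_1)\,h_2\big(a_2^i;\lambda_2^i,\mu^i(a_1,\lambda_1)\big),\tag{5}$$

where $B$ and $\mu^i$ are arbitrary finite-valued functions and $\pi_i>0$. The moral hazard Lagrangian (56) of MPS has this form, with positive outcome probabilities $\pi_i$ that depend on first period effort. Their recursion is

$$W_2(\mu)=\inf_{\Lambda_2}\sup_{A_2}h_2(\cdot\,;\cdot,\mu),\qquad R=B+\sum_i\pi_iW_2(\mu^i),\qquad W_1=\inf_{\Lambda_1}\sup_{A_1}R .$$

As before, $(\lambda_1,a_1)\in\hat\Gamma_1$ if $a_1$ maximizes $R(\cdot,\lambda_1)$ with maximum $W_1$. Likewise, $(\nu,b)\in\hat\Gamma_2(\mu)$ if $b$ maximizes $h_2(\cdot;\nu,\mu)$ with maximum $W_2(\mu)$.

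**Proposition 6** (MPS, Proposition 14). *If the Lagrangian (5) has a saddle point $(a^*,\lambda^*)$, then $W_1=W^*=V^*$. Moreover, $(\lambda_1^*,a_1^*)\in\hat\Gamma_1$ and $(\lambda_2^{i*},a_2^{i*})\in\hat\Gamma_2(\mu^i(a_1^*,\lambda_1^*))$ for every $i$.*

*Proof.* See Appendix. □

By Proposition 1(ii), once a saddle point exists, this conclusion applies to every primal solution.

## 5 Comparison with Earlier Proofs

MPS derive the equality of values through six equalities, one of which interchanges an infimum over $\lambda_2$ with a supremum over $a_1$. For solutions they use a second chain of eight relations, a further subtraction argument, and a third chain of six relations for the converse.

Section 3.2 replaces all of this with the three inequalities in (3), each of which is immediate from a definition. The interchange is no longer a separate step, because both problems are evaluated in terms of the same quantities $H_1$ and $H_2$. The two inclusions need no separate proofs, because both solution sets are the equality case of (3). The one addition is the bound (2). It excludes the expression $\infty-\infty$, a point left implicit in MPS.

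Another route is to maximize out the actions and then invoke Bellman's principle for the multipliers. That route still requires a proof of the principle, the recovery of the actions and a treatment of infinite values. Section 3.2 includes all three.

This line-by-line comparison is with MPS only. The later papers cited in the introduction treat infinite horizons, and I have not compared their proofs at this level of detail. I know of no shorter complete proof of Proposition 2.

## Appendix A: Proofs

**Proof of Proposition 1.** (i) For every $\theta$,

$$\sup_UK(\cdot,\theta)\ge K(u^*,\theta)\ge K(u^*,\theta^*)=\sup_UK(\cdot,\theta^*).$$

(ii) The affine function $\mathscr L(a^*,\cdot)$ attains its minimum over $\Lambda$ at $\lambda^*$. Hence $g(a^*)\ge0$ and $\lambda^*\cdot g(a^*)=0$. By (i), $W^*=f(a^*)\le V^*$. Conversely, $f(a)\le\mathscr L(a,\lambda)\le D(\lambda)$ for every feasible $a$ and every $\lambda$, so $V^*\le W^*$. Thus $f(a^*)=V^*=W^*$.

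If $a\in A^*$ and $\lambda\in\Lambda_{IS}$, then for all $a'$ and $\lambda'$,

$$\mathscr L(a',\lambda)\le W^*=f(a)\le\mathscr L(a,\lambda').$$

So $(a,\lambda)$ is a saddle point. □

**Proof of Proposition 4.** Existence of a saddle point is Slater's classical argument. The convex set

$$\{(u,z):u\le f(a)\text{ and } z\le g(a)\text{ for some }a\in A\}$$

is disjoint from the convex set $\{(u,z):u>V^*,\ z_j>0\text{ for all }j\}$. Disjoint non-empty convex sets in a Euclidean space can be weakly separated by a non-zero linear functional. The second set is a translated orthant, so the functional has coefficients $(\theta,\lambda)\ge0$, and

$$\theta f(a)+\lambda\cdot g(a)\le\theta V^*\qquad\text{for all }a\in A.$$

Taking $a=\bar a$ excludes $\theta=0$, so we may normalize $\theta=1$. For $a^*\in A^*$ it follows that $\mathscr L(a,\lambda)\le f(a^*)\le\mathscr L(a^*,\lambda')$ for all $a$ and $\lambda'$. Thus $(a^*,\lambda)$ is a saddle point, and Proposition 3 gives $W_1=V^*$.

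Now let $f_1$ and $f_2$ be strictly concave, and take any $\hat\lambda\in\Lambda_{IS}$. Then $\mathscr L(\cdot,\hat\lambda)$ is strictly concave, so $A_{IS}(\hat\lambda)$ has at most one element. By Proposition 1(ii) it contains $A^*$, so the two sets are the same singleton. Proposition 2(ii) completes the proof. □

**Proof of Proposition 5.** If $m(a_2)=y$ and $\lambda_2c_2=\phi$, then

$$h_2(a_2;\lambda_2,\mu)=f_2(a_2)+\mu\cdot y-\phi\cdot x+\lambda_2\cdot\big[c_2x+g_2(a_2)\big].\tag{6}$$

The last term is non-negative when $a_2$ is feasible at $(x,y)$. Taking the supremum over such $a_2$, and then the infimum over $\lambda_2$, gives (4).

At a saddle point, Proposition 1(ii) shows that $a_2^*$ is feasible at $(x^*,y^*)$ and that the last term of (6) vanishes. By Propositions 1(i) and 2(ii), the left side of (6) equals $W_2(\mu^*,\phi^*)$. Hence

$$W_2(\mu^*,\phi^*)=f_2(a_2^*)+\mu^*\cdot y^*-\phi^*\cdot x^*\le V_2(x^*,y^*)+\mu^*\cdot y^*-\phi^*\cdot x^*,$$

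and (4) forces equality. Subtract this equality from (4), first with $(\mu,\phi)=(\mu^*,\phi^*)$ and then with $(x,y)=(x^*,y^*)$. The results are

$$-V_2(x,y)\ge-V_2(x^*,y^*)-\phi^*\cdot(x-x^*)+\mu^*\cdot(y-y^*),$$

$$W_2(\mu,\phi)\ge W_2(\mu^*,\phi^*)+y^*\cdot(\mu-\mu^*)-x^*\cdot(\phi-\phi^*).$$

These are the two subgradient inequalities. □

**Proof of Proposition 6.** Vary only $(a_2^i,\lambda_2^i)$ in the saddle inequalities. Since $\pi_i>0$, the pair $(a_2^{i*},\lambda_2^{i*})$ is a saddle point of $h_2(\cdot\,;\cdot,\mu^i(a_1^*,\lambda_1^*))$. Proposition 1(i) gives the claim about $\hat\Gamma_2$.

This saddle property also forces $g_2(a_2^{i*})\ge0$. So $W_2(\mu)\ge f_2(a_2^{i*})+\mu\cdot m(a_2^{i*})>-\infty$ for all $\mu$, and $R$ is well defined.

Put $v=\mathscr L(a^*,\lambda^*)$, which equals $W^*=V^*$ by Proposition 1. For every $\mu$ and $i$,

$$\inf_{\nu\in\Lambda_2}h_2(a_2^{i*};\nu,\mu)\ \le\ W_2(\mu)\ \le\ \sup_{b\in A_2}h_2(b;\lambda_2^{i*},\mu).$$

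The variables for different outcomes can be chosen independently. Therefore, for all $a_1$ and $\lambda_1$,

$$R(a_1,\lambda_1^*)\le\sup_{a_2}\mathscr L(a_1,a_2,\lambda^*)\le v\le\inf_{\lambda_2}\mathscr L(a^*,\lambda_1,\lambda_2)\le R(a_1^*,\lambda_1).$$

Thus $(a_1^*,\lambda_1^*)$ is a saddle point of $R$ with value $v$. Proposition 1(i) gives $W_1=v$ and $(\lambda_1^*,a_1^*)\in\hat\Gamma_1$. □
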